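# Robust sequential reduction of nonparametric autoregressive models to white noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the first order autoregression with a varying coefficient, we ask how far the noise class in a robust risk can be enlarged before the risk exceeds the Gaussian one. We show that the noise only has to stay away from the constants. One sequential procedure transforms $n$ observations with an unknown nondegenerate noise into a Gaussian white noise model of precision $n(1-o(1))$. No moments, density, symmetry or centering are required. Consequently, Gaussian noise is asymptotically least favourable in every decision problem with polynomially bounded loss. For models of order two, even uniform consistency can fail.

**AMS Subject Classification:** primary 62G08, 62B15; secondary 62G35, 62L12, 62M10.

## 1 Introduction

We observe the varying coefficient autoregression
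$$y_k=S(x_k)\,y_{k-1}+\xi_k,\qquad x_k=k/n,\quad 1\le k\le n. \tag{1.1}$$
Here $y_0$ is a known constant, the function $S$ is unknown, and the $\xi_k$ are i.i.d. with an unknown law $p$. A risk is called robust if it includes a supremum over a class of laws $p$.

Following [5] and [2], Arkoun and Pergamenchtchikov [6] constructed a sequential estimator of $S(z_0)$ which is efficient for a robust risk. Their class $\mathcal P_\varsigma$ consists of the densities with mean zero, variance one and $\mathbf E\xi_1^{2k}\le\varsigma^k(2k-1)!!$ for all $k$. The efficiency constant is the Gaussian one. They also obtained the adaptive rate, for Gaussian noise only. Oracle inequalities and the Pinsker constant were found later [3, 4], again for standardized densities with bounds on all moments.

In regression some restriction of this kind is unavoidable, because a large noise hides the signal. In (1.1) the noise also generates the regressor. This suggests two questions. How large can the noise class be? And is the Gaussian law least favourable only for particular risks, or for all of them?

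We show that, uniformly over all laws which are not nearly constant, the observations (1.1) can be transformed into the process
$$dY(x)=\arcsin S(x)\,dx+\nu^{-1/2}\,dW(x),\qquad 0\le x\le1, \tag{1.2}$$
with $\nu\sim n$. The transformation does not depend on $p$. A converse shows that this precision cannot be improved.

The closest earlier result is Hallin's extension [18] of the Chernoff–Savage theorem [11] to ARMA models. It compares local powers of tests at a fixed regular density, in a parametric model. Heavy-tailed and irregular noises in (1.1) are studied in [1] and [17], for particular estimation problems. Comparisons of whole experiments go back to Brown and Low [8] for nonparametric regression, and variance stabilizing drifts appear in [16]. Such comparisons are known for nonlinear autoregression with a given smooth noise density [15], and for Gaussian locally stationary processes [9]. Cai and Zhou [10] reduce regression with an unknown error density to a Gaussian model whose noise level depends on that density. To our knowledge, a reduction which is uniform over laws without moments or densities is new even for constant $S$.

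The construction uses four classical ideas:

- the permutation law of serial correlations [20, 12];
- the Gastwirth–Wolff proof [13] of the Chernoff–Savage inequality;
- taking a median of estimators to raise their confidence level;
- accumulating a prescribed amount of information, with a correcting coefficient [7, 6].

Section 2 describes the procedure and Section 3 states the results. Sections 4 and 5 study the preliminary and the sequential estimators. The theorems are proved in Section 6, and three auxiliary lemmas are in the Appendix.

## 2 Sequential procedures

### 2.1 Main conditions

Fix $0<\varepsilon<1$, $L>0$ and $1/2<s\le1$. We assume that $S$ belongs to
$$\Theta=\{S:\ |S(x)|\le1-\varepsilon,\ \ |S(x)-S(x')|\le L|x-x'|^s\ \text{ for all }x,x'\in[0,1]\}.$$
For $0<c\le1/2$ the noise class is
$$\mathcal Q_c=\Big\{p:\ \sup_{a\in\mathbb R}\mathbf P_p\big(|\xi_1-a|\le c|a|\big)\le1-c\Big\}. \tag{2.1}$$

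**Remark 2.1.** The class $\mathcal Q_c$ is scale invariant. It contains every law which gives probability at least $c$ to each sign. In particular it contains all continuous laws with median zero, including the standard Gaussian law $p_0$.

It contains $\mathcal P_\varsigma$ for $c=1/(12\varsigma^2)$. Indeed, on $\mathcal P_\varsigma$ Hölder's inequality gives $\mathbf P(\pm\xi_1>0)^{1/2}\ge\mathbf E|\xi_1|/2\ge(4\mathbf E\xi_1^4)^{-1/2}$.

Finally, *every nondegenerate law belongs to some $\mathcal Q_c$*. Otherwise $\mathbf P(|\xi_1-a_j|\le|a_j|/j)\to1$ for some $a_j$. This sequence is bounded by tightness, and $\xi_1$ equals any of its limit points almost surely.

We put $f=\arcsin S$ and
$$l=\lceil\ln n\rceil,\quad m=l^8,\quad J=l^{10},\quad M=J(m+2l^2),\quad \omega=l(M/n)^s,\quad n_\pm=n(1\pm1/l).$$
Throughout, $n$ is large and $C$ denotes constants depending only on the fixed parameters. We write $\widetilde O(a)$ for a quantity bounded by $l^Ca$. A sequence is *negligible* if it is $O(n^{-K})$ for every $K$, uniformly in $S\in\Theta$ and $p\in\mathcal Q_c$. An event is negligible if its probability is.

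The letters $\zeta,\zeta',\zeta''$ denote independent auxiliary $\mathcal N(0,1)$ variables, with distribution function $\Phi$ and density $\varphi$. The *past* is the $\sigma$-field generated by the preceding noise and auxiliary variables. We use the conventions $0/0=0$ and $0^0=1$.

When we work on a segment of $B$ consecutive indices, we renumber them $1,\dots,B$. Then $y_0$ denotes the observation preceding the segment, and
$$\mathbf y=(y_1,\dots,y_B),\qquad \mathbf y^-=(y_0,\dots,y_{B-1}),\qquad \boldsymbol\xi=(\xi_1,\dots,\xi_B).$$
Let $\Pi$ be the orthogonal projection onto vectors with zero sum. For $|\theta|\le1-\varepsilon$ we set
$$\gamma=1-\theta^2,\qquad A=\big(\theta^{i-j-1}\mathbf 1_{\{i>j\}}\big)_{i,j\le B},\qquad \mathbf g=(\theta^{i-1})_{i\le B}.$$
For a permutation $\pi$ we write $v^\pi=(v_{\pi(i)})_i$. The average over all permutations is denoted by $\operatorname{Av}$.

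### 2.2 Preliminary estimator

Let $t^*=[n^{2s/(2s+1)}]$. For an integer $t\in[n^{1/4},n]$, take $l^2$ consecutive segments of length $B=[\min(t,t^*)/l^2]$, the last of which ends at $t$. On each segment compute
$$\widehat\theta=\langle\Pi\mathbf y^-,\mathbf y\rangle/|\Pi\mathbf y^-|^2 .$$
We define $\widetilde S_t$ as the median of these numbers, projected onto $[-1+\varepsilon,1-\varepsilon]$.

### 2.3 Block statistics

A *block* consists of $m+2l^2$ consecutive indices, numbered $-2l^2<k\le m$. Given a preliminary value $\theta$, we attach to it a score $U$ and a slope $D$.

Call the block *quiet* if, for $-2l^2<k\le-l^2$, all $y_{k-1}$ are nonzero and all ratios $y_k/y_{k-1}$ lie within $\omega$ of the first ratio $r$. This typically happens when an earlier large value of the noise masks the current ones. For a quiet block we put
$$U=\zeta+\sqrt{m/\gamma}\,(r-\theta),\qquad D=1. \tag{2.2}$$

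Otherwise we use the segment $1,\dots,m$. For $e\in\mathbb R^m$ define
$$v(e)=\frac{\Pi e}{(|\Pi e|^2+y_0^2)^{1/2}},\qquad T_\pi(e)=\sqrt{m\gamma}\,\langle Av(e)^\pi,v(e)^\pi\rangle,$$
$$G(e)=\Phi^{-1}\Big(\operatorname{Av}\Phi\big(\zeta+l\,(T_{\rm id}(e)-T_\pi(e))\big)\Big).$$
Thus $G$ is a smoothed permutation $p$-value on the Gaussian scale. With the residual vector $e^*=\mathbf y-\theta\mathbf y^-$ we put
$$U=G(e^*),\qquad D=\text{the projection of }\sqrt{\gamma/m}\,\langle\nabla G(e^*),\mathbf y^-\rangle\text{ onto }[-l^2,l^2]. \tag{2.3}$$
If the denominator of $v(e^*)$ vanishes, we take $D=0$.

### 2.4 Sequential reduction

Let $N=[n/M]$ and $t_i=(i-1)M$ for $1\le i\le N$. Put
$$H=J(1-l^{-3/2}),\qquad \sigma^2=J/(mH^2).$$

If $t_i\ge n^{1/4}$, divide the indices $t_i<k\le t_i+M$ into $J$ blocks. Compute their statistics $(U_j,D_j)$ with $\theta=\widetilde S_{t_i}$, using a new $\zeta$ for each block. Define the weights recursively by
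$$H_0=H,\qquad \varkappa_j=\min(1,H_{j-1}/l^2),\qquad H_j=H_{j-1}-\varkappa_jD_j . \tag{2.4}$$
Since $D_j\le l^2$, all $H_j$ are nonnegative. These weights replace the stopping time of [6], and each of them is known before its block is observed. We set
$$f_i^*=\arcsin\theta+\frac1{H\sqrt m}\sum_{j=1}^J\Big(\varkappa_jU_j+\sqrt{1-\varkappa_j^2}\;\zeta'_j\Big). \tag{2.5}$$
If $t_i<n^{1/4}$, we set $f_i^*=\arcsin\widetilde S_{t^*}+\sigma\zeta_i''$.

Since $\sigma^2/N=n^{-1}(1+O(l^{-3/2}))$, we have
$$\sigma_1^2:=1/n_--\sigma^2/N\ge(2nl)^{-1}. \tag{2.6}$$
Let $f^*$ be the step function equal to $f_i^*$ on $((i-1)/N,i/N]$. Let $W^0$ consist of independent standard Brownian bridges on these intervals, and let $W'$ be a Brownian motion. Both are independent of everything else. The output of the procedure is
$$Y^*(x)=\int_0^xf^*(u)\,du+\sigma N^{-1/2}W^0(x)+\sigma_1W'(x). \tag{2.7}$$
The only parameters used are $n$, $\varepsilon$ and $s$. The procedure serves to compare experiments and is not tuned for computation.

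## 3 Main results

### 3.1 Robust reduction

Let $\mathbf P_{S,p}$ be the law of the observations (1.1), and $\mathbf W_{S,\nu}$ the law of (1.2). For laws depending on $(n,S,p)$, we write $\mathbf P\simeq\mathbf Q$ if, for all measurable sets $\Lambda$,
$$\mathbf P(\Lambda)\le(1+a_n)\mathbf Q(\Lambda)+\epsilon_n,\qquad \mathbf Q(\Lambda)\le(1+a_n)\mathbf P(\Lambda)+\epsilon_n. \tag{3.1}$$
Here $a_n\to0$, $\epsilon_n$ is negligible, and neither depends on $S\in\Theta$ or $p\in\mathcal Q_c$. This relation is transitive and is preserved by Markov kernels. It implies that the total variation distance tends to zero uniformly.

**Theorem 3.1.** *For every $0<c\le1/2$, the process (2.7) satisfies*
$$\operatorname{Law}_{S,p}(Y^*)\simeq\mathbf W_{S,n_-}.$$

**Theorem 3.2.** *There is a Markov kernel, not depending on $S$, which maps $\mathbf W_{S,n_+}$ to a law $\mathbf Q_S\simeq\mathbf P_{S,p_0}$.*

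Consider any decision problem with a parameter set $\Sigma_n\subseteq\Theta$ and a loss $0\le w_n(S,\cdot)\le n^K$, where $K$ is fixed. For a class $\mathcal P$ of noise laws put
$$\mathcal R_n(\mathcal P)=\inf_{d}\ \sup_{S\in\Sigma_n}\ \sup_{p\in\mathcal P}\ \mathbf E_{S,p}\,w_n(S,d),$$
the infimum being over randomized decision rules. Let $\mathcal R_n^W(\nu)$ be the minimax risk of the same problem in the model (1.2). Integrating (3.1) over the level sets of the loss gives the following statement.

**Corollary 3.3.** *For some negligible sequence $\epsilon_n$,*
$$(1-o(1))\,\mathcal R_n^W(n_+)-\epsilon_n\le\mathcal R_n(\{p_0\})\le\mathcal R_n(\mathcal Q_c)\le(1+o(1))\,\mathcal R_n^W(n_-)+\epsilon_n .$$

**Remark 3.4.** The two transformations can be composed, with some Brownian noise added between them. The result turns $n$ observations with an arbitrary noise from $\mathcal Q_c$ into $[n(1-3/l)]$ observations of the Gaussian model (1.1) with the same function $S$, up to $\simeq$.

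For constant $S\equiv\theta$, Theorem 3.1 gives
$$\mathbf P_{S,p}\big(\sqrt{n_-}\,|Y^*(1)-\arcsin\theta|>z\big)=(2+o(1))(1-\Phi(z)),$$
uniformly in $|\theta|\le1-\varepsilon$, $p\in\mathcal Q_c$ and $0\le z\le K\sqrt{\ln n}$.

**Remark 3.5.** Theorem 3.1 is sharp in three respects.

1. The precision $n_-$ cannot be replaced by $an$ with $a>1$. By Theorem 3.2, this would improve on the Neyman–Pearson test of $f\equiv0$ against $f\equiv n^{-1/2}$ in (1.2).
2. It fails for $s\le1/2$, for the same reason as in regression [8]. The functions $0$ and $L\operatorname{dist}(x,n^{-1}\mathbb Z)^s$ give the same observations, but their laws (1.2) remain separated.
3. It cannot be uniform over the union of the classes $\mathcal Q_c$. If $y_0=0$ and $\mathbf P(\xi_1\ne0)=n^{-2}$, all observations vanish with probability tending to one.

### 3.2 Pointwise estimation

We now return to the two problems of [6]. Take $s=1$ and $z_0\in(0,1)$, and put
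$$\Omega_h(S)=\int_{-1}^1\big(S(z_0+uh)-S(z_0)\big)\,du.$$
Fix a sequence $\epsilon_n^*\to0$ and $L^*>0$. The weak Hölder class $\mathcal U_n^{(\beta)}$ consists of the $S\in\Theta\cap C^1$ with $|\Omega_h(S)|\le\epsilon_n^*h^\beta$ for $h=n^{-1/(2\beta+1)}$. The strong class $\mathcal H^{(\beta)}$ consists of the $S\in\Theta\cap C^1$ with $|\dot S(x)-\dot S(z_0)|\le L^*|x-z_0|^{\beta-1}$ for all $x$.

**Theorem 3.6.** *For each $1<\beta<2$ there is an estimator $\widehat S_n$ such that, for all $c$,*
$$\limsup_{n\to\infty}\ \sup_{S\in\mathcal U_n^{(\beta)}}\ \sup_{p\in\mathcal Q_c}\ \frac{n^{\beta/(2\beta+1)}}{\sqrt{1-S^2(z_0)}}\ \mathbf E_{S,p}|\widehat S_n-S(z_0)|\le\frac1{\sqrt\pi}.$$
*There is also an estimator $\widehat S_{a,n}$, not depending on $\beta$, such that, for all $c$,*
$$\limsup_{n\to\infty}\ \sup_{1<\beta\le2}\ \sup_{S\in\mathcal H^{(\beta)}}\ \sup_{p\in\mathcal Q_c}\Big(\frac n{\ln n}\Big)^{\beta/(2\beta+1)}\mathbf E_{S,p}|\widehat S_{a,n}-S(z_0)|<\infty .$$

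The constant and the rate are those of the lower bounds in [6, Section 3]. The corresponding upper bounds there hold over $\mathcal P_\varsigma$ and for $p_0$, respectively.

### 3.3 Autoregression of order two

These results depend on the order of the model. Consider
$$y_k=S_1(x_k)y_{k-1}+S_2(x_k)y_{k-2}+\xi_k,\qquad y_0=y_{-1}=0,$$
where $(S_1,S_2)$ ranges over pairs of $1$-Lipschitz functions with $|S_1|+|S_2|\le1/2$.

**Theorem 3.7.** *Let the noise have the known symmetric law with $\mathbf P(|\xi_1|>t)=(\ln t)^{-1/2}$ for $t\ge e$, which belongs to $\mathcal Q_{1/2}$. Then*
$$\liminf_{n\to\infty}\ \inf_{\widehat S}\ \sup_{(S_1,S_2)}\mathbf E|\widehat S-S_2(3/4)|>0 .$$

## 4 Properties of $\widetilde S_t$

For a segment of length $B$ we put
$$R=(|\Pi\boldsymbol\xi|^2+y_0^2)^{1/2},\qquad \Gamma=\big\{0<|\boldsymbol\xi|^2\le(1+54c^{-3})\,|\Pi\boldsymbol\xi|^2\big\}. \tag{4.1}$$
Let $\mathcal G$ be generated by the past of the segment and the order statistics of $\boldsymbol\xi$. Then $y_0$, $R$ and $\Gamma$ are $\mathcal G$-measurable. Given $\mathcal G$, the vector $\boldsymbol\xi$ is a uniform random permutation of a fixed vector.

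**Proposition 4.1.** *Outside a negligible event, for all integers $t\in[n^{1/4},n]$,*
$$|\widetilde S_t-S(x_t)|\le\delta_t:=l^2\min(t,t^*)^{-1/2}.$$

**Proof.** Take $\theta=S(x_t)$ and one of the $l^2$ segments. Since $(t^*/n)^s\le(t^*)^{-1/2}$, we have $|S(x_k)-\theta|\le LB^{-1/2}$ on it. Put $w=A\Pi\boldsymbol\xi+y_0\mathbf g$. On $\Gamma$, Lemma 7.2 gives $\Pi\mathbf y^-=w+O(RB^{-1/2})$ and
$$\langle\Pi\mathbf y^-,\mathbf y-\theta\mathbf y^-\rangle=\langle w,\Pi\boldsymbol\xi\rangle+O(R^2B^{-1/2}).$$
We have $w_1=y_0$ and $w_{i+1}-\theta w_i=(\Pi\boldsymbol\xi)_i$ for $i<B$. Therefore
$$4|w|^2\ge R^2-(\Pi\boldsymbol\xi)_B^2.$$
By exchangeability and Lemma 7.1,
$$\mathbf E\big((\Pi\boldsymbol\xi)_B^2\mid\mathcal G\big)\le R^2/B,\qquad \mathbf E\big(\langle w,\Pi\boldsymbol\xi\rangle^2\mid\mathcal G\big)\le CR^4/B .$$
Apply Markov's inequality, and recall from Lemma 7.2 that $\Gamma^c$ is negligible. With conditional probability at least $3/4$ given the past, we get $|\Pi\mathbf y^-|\ge R/3$ and
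$$|\widehat\theta-\theta|\le CB^{-1/2}\le\delta_t.$$
By the Azuma–Hoeffding inequality, this holds on more than half of the segments with probability at least $1-e^{-l^2/8}$. A union bound over $t$ completes the proof. ∎

## 5 Properties of the sequential estimators

Fix $t=t_i\ge n^{1/4}$. Write $\theta=\widetilde S_t$, $\theta_0=S(x_t)$ and $\delta=\delta_t\le l^2n^{-1/8}$. On all $J$ blocks following $t$,
$$|S(x_k)-\theta_0|\le L(M/n)^s\le\omega/4. \tag{5.1}$$

**Proposition 5.1.** *Consider one of these blocks, with past $\mathcal F$. There is a variable $\eta\sim\mathcal N(0,1)$, independent of $\mathcal F$ and measurable with respect to the past of the next block, with the following properties on $\{|\theta-\theta_0|\le\delta\}$. Outside an event of negligible conditional probability,*
$$U=\eta+\sqrt{m/\gamma}\;D\,(\theta_0-\theta)+\widetilde O(\omega+\delta^2). \tag{5.2}$$
*Moreover,*
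$$\mathbf E(D\mid\mathcal F)\ge1-Cl^{-2}. \tag{5.3}$$

**Proof.** We use $R$, $\Gamma$ and $\mathcal G$ for the segment $1,\dots,m$. Let $\Xi\in\mathcal G$ be the event that the block is not quiet.

*Step 1: the Gaussian variable.* Put
$$X=T_{\rm id}(\boldsymbol\xi)+\zeta/l,\qquad \Psi(x)=\Phi^{-1}\big(\operatorname{Av}\Phi(l(x-T_\pi(\boldsymbol\xi)))\big).$$
The function $\Psi$ is $\mathcal G$-measurable, and $\Phi\circ\Psi$ is the continuous conditional distribution function of $X$. Thus $G(\boldsymbol\xi)=\Psi(X)$ is exactly $\mathcal N(0,1)$ given $\mathcal G$. Define $\eta=G(\boldsymbol\xi)$ on $\Xi$ and $\eta=\zeta$ on $\Xi^c$. Then $\eta$ is standard Gaussian and independent of $\mathcal G\supseteq\mathcal F$.

From now on we assume $|\theta-\theta_0|\le\delta$.

*Step 2: quiet blocks.* Suppose that the block is quiet and $|r-\theta_0|>2\omega/c$. For $-2l^2+1<k\le-l^2$, the number $a_k=(r-\theta_0)y_{k-1}$ is determined before $\xi_k$. By (5.1),
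$$|\xi_k-a_k|\le2\omega|y_{k-1}|\le c|a_k| .$$
By (2.1), these inequalities hold simultaneously with conditional probability at most $(1-c)^{l^2-1}$. This is negligible, so (2.2) gives (5.2) on $\Xi^c$.

*Step 3: the initial value in the other blocks.* If $\omega|y_{k-1}|>4|\xi_k|$ for all $-2l^2<k\le-l^2$, then every ratio is within $\omega/2$ of $\theta_0$, and the block is quiet. So on $\Xi$ we have $|y_{k-1}|\le4|\xi_k|/\omega$ for one such $k$. Iterating (1.1) from that index gives
$$|y_0|\le\Big(\frac{4(1-\varepsilon)^{l^2}}\omega+\frac1\varepsilon\Big)\max_{-2l^2<k\le0}|\xi_k|\le C\max_{-2l^2<k\le0}|\xi_k| .$$
On $\Xi\cap\Gamma$ it follows that
$$\frac{y_0^2}{R^2}\le C\,\frac{\sum_{-2l^2<k\le0}\xi_k^2}{\sum_{-2l^2<k\le m}\xi_k^2}.$$
By exchangeability, the last fraction has conditional mean at most $2l^2/m$. Therefore
$$\mathbf E\big(\mathbf 1_{\Xi\cap\Gamma}\,|y_0|/R\mid\mathcal F\big)\le Cl^{-3}. \tag{5.4}$$

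*Step 4: linearization.* In this step and the next we work on $\Xi\cap\Gamma$. In the ball $|e-\boldsymbol\xi|\le R/2$, the denominator of $v(e)$ is at least $R/2$. Thus $|v|\le1$, and the first two derivatives of $v$ have norms at most $C/R$ and $C/R^2$. Lemma 7.3 gives, in this ball,
$$|\nabla G|\le Cl\sqrt m/R,\qquad\text{and}\qquad \|\nabla^2G\|\le l^C/R^2\ \text{ if }|\zeta|\le l.$$
Lemma 7.2 gives $|\mathbf y^-|\le CR$. Hence
$$e^*-\boldsymbol\xi=(\theta_0-\theta)\mathbf y^-+O(\omega R)=O((\delta+\omega)R).$$
So $e^*$ lies in the ball, and the projection in (2.3) is inactive. When $|\zeta|\le l$, Taylor's formula at $e^*$ yields (5.2). The same bounds yield
$$D=D^0+O(l^{-2}),\qquad D^0:=\sqrt{\gamma/m}\,\langle\nabla G(\boldsymbol\xi),\mathbf y^-\rangle . \tag{5.5}$$
For every $\zeta$ we have $|D^0|\le Cl$. The events $\Gamma^c$ and $\{|\zeta|>l\}$ are negligible and independent of $\mathcal F$, so (5.2) is proved.

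*Step 5: the mean slope.* Write $v=v(\boldsymbol\xi)$ and $u=\Pi\mathbf y^-/R$. The derivative of $v(\cdot)$ at $\boldsymbol\xi$ in the direction $\mathbf y^-$ is $\dot v=u-\langle u,v\rangle v$. It has zero sum and bounded norm. Put
$$Z_\pi=\gamma\,\langle(A+A^\top)\dot v^\pi,v^\pi\rangle,\qquad q_\pi=\varphi\big(l(X-T_\pi(\boldsymbol\xi))\big)/\varphi(\eta).$$
By Lemma 7.3, $\Psi'(X)=l\operatorname{Av}q_\pi\le l$ and
$$D^0=\Psi'(X)+\Psi'(X)(Z_{\rm id}-1)-l\operatorname{Av}(q_\pi Z_\pi). \tag{5.6}$$
We bound the three terms in turn, writing $\mathbf E_{\mathcal G}$ for conditional expectation.

For the first term, $\sum A_{ij}^2\le m/\gamma$, so Lemma 7.1 gives $\mathbf E_{\mathcal G}X^2\le1+C/m+l^{-2}$. The function $\psi=\Psi^{-1}$ is smooth and increasing. It grows linearly, because $\Psi(x)-lx$ is bounded. Jensen's inequality, Gaussian integration by parts and the Cauchy–Schwarz inequality give
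$$\mathbf E_{\mathcal G}\Psi'(X)=\mathbf E_{\mathcal G}\frac1{\psi'(\eta)}\ge\frac1{\mathbf E_{\mathcal G}\psi'(\eta)}=\frac1{\mathbf E_{\mathcal G}(\eta X)}\ge(\mathbf E_{\mathcal G}X^2)^{-1/2}\ge1-Cl^{-2}. \tag{5.7}$$

For the second term, Lemma 7.2 gives $u=Av+O(m^{-1/2}+|y_0|/R)$. Thus
$$Z_{\rm id}=\gamma\langle(A^2+A^\top A)v,v\rangle+O\big(|\langle Av,v\rangle|+m^{-1/2}+|y_0|/R\big).$$
These matrices have bounded absolute row and column sums. By Lemma 7.1, both $\langle Av,v\rangle$ and the off-diagonal part of the first form have conditional $L^1$ norm at most $Cm^{-1/2}$. The diagonal part equals
$$\sum_i(1-\theta^{2(m-i)})v_i^2=1-y_0^2/R^2-\sum_i\theta^{2(m-i)}v_i^2,$$
and the last sum has conditional mean at most $C/m$. Consequently,
$$\mathbf E_{\mathcal G}|Z_{\rm id}-1|\le C(m^{-1/2}+|y_0|/R). \tag{5.8}$$

For the third term, $|Z_\pi|\le C$. Lemma 7.1, applied to $v\pm\dot v$, gives $\operatorname{Av}|Z_\pi|\le Cm^{-1/2}$ by polarization. Since $\operatorname{Av}q_\pi\le1$ and $q_\pi\le e^{\eta^2/2}$,
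$$\mathbf E_{\mathcal G}\operatorname{Av}(q_\pi|Z_\pi|)\le C\,\mathbf E\min(1,m^{-1/2}e^{\eta^2/2})\le C\sqrt{\ln m/m}. \tag{5.9}$$
The last bound follows by splitting the integral at $|\eta|=\sqrt{\ln m}$.

Since $m=l^8$, relations (5.6)–(5.9) show that, on $\Xi\cap\Gamma$,
$$\mathbf E_{\mathcal G}D^0\ge1-Cl^{-2}-Cl\,|y_0|/R.$$
Finally, $D=1$ on $\Xi^c$, and $|D|\le l^2$ always. Together with (5.4) and (5.5), this proves (5.3). ∎

**Proposition 5.2.** *There are i.i.d. $\mathcal N(0,1)$ variables $\eta_1^*,\dots,\eta_N^*$ and $\kappa=\kappa(s)>0$ such that*
$$f_i^*=f(x_{t_i})+\sigma\eta_i^*+b_i,$$
*where $M\sum_ib_i^2\le n^{-\kappa}$ outside a negligible event.*

**Proof.** For $t_i<n^{1/4}$ take $\eta_i^*=\zeta_i''$. Otherwise take
$$\eta_i^*=J^{-1/2}\sum_{j=1}^J\Big(\varkappa_j\eta_j+\sqrt{1-\varkappa_j^2}\,\zeta_j'\Big),$$
with $\eta_j$ from Proposition 5.1. The weights are predictable, so each summand is $\mathcal N(0,1)$ given the past. Thus the $\eta_i^*$ are i.i.d. standard Gaussian.

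Next we show that the weights exhaust the threshold $H$. Let $t_i\ge n^{1/4}$, work on $\{|\theta-\theta_0|\le\delta\}$, and let $\mathcal F_{j-1}$ be the past of block $j$. Put $\lambda=l^{-6}$. Using (5.3), $|D_j|\le l^2$ and $e^{-x}\le1-x+x^2$ for $|x|\le1$, we get
$$\mathbf E(e^{-\lambda\varkappa_jD_j}\mid\mathcal F_{j-1})\le1-\lambda\mu\varkappa_j,\qquad \mu=1-Cl^{-2}.$$
By (2.4), $\varkappa_j\ge1-e^{-\lambda H_{j-1}}$. Therefore
$$\mathbf E(e^{\lambda H_j}-1\mid\mathcal F_{j-1})\le(1-\lambda\mu)(e^{\lambda H_{j-1}}-1).$$
Iteration gives
$$\lambda\,\mathbf E(H_J\mid\mathcal F_0)\le e^{\lambda(H-\mu J)}=e^{-l^{5/2}+Cl^2}.$$
So $0\le H_J\le1/n$ outside a negligible event.

Insert (5.2) into (2.5), and use $\sum_j\varkappa_jD_j=H-H_J$ and Proposition 4.1. Outside a negligible event, simultaneously for all such $i$,
$$f_i^*=\arcsin\theta+\frac{\theta_0-\theta}{\sqrt{1-\theta^2}}+\sigma\eta_i^*+\widetilde O(\omega+\delta^2).$$
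Taylor's formula now gives $b_i=\widetilde O(\omega+\delta_{t_i}^2)$. For $t_i<n^{1/4}$, Proposition 4.1 and the Hölder condition give $b_i=\widetilde O(n^{-s/(2s+1)})$. Summing, we obtain
$$M\sum_ib_i^2=\widetilde O\big(n^{1-2s}+n^{1-4s/(2s+1)}+n^{-1/4}+n^{1/4-2s/(2s+1)}\big).$$
All four exponents are negative because $s>1/2$. ∎

## 6 Proofs

We use the following immediate criterion: $\mathbf P\simeq\mathbf Q$ if $\ln(d\mathbf P/d\mathbf Q)$ is uniformly $o(1)$ outside a set which is negligible under both laws. It may be applied conditionally, outside a negligible set of conditions, because (3.1) can be integrated.

### 6.1 Proof of Theorem 3.1

Let $\eta^*$ be the step function with values $\eta_i^*$. Then
$$W(x)=\sqrt N\int_0^x\eta^*(u)\,du+W^0(x)$$
is a Brownian motion independent of $W'$. By (2.6), the process
$$Y^\circ(x)=\int_0^xf(u)\,du+\sigma N^{-1/2}W(x)+\sigma_1W'(x)$$
has exactly the law $\mathbf W_{S,n_-}$.

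We have $Y^*(x)=Y^\circ(x)+\int_0^xb(u)\,du$, where $b(u)=b_i+f(x_{t_i})-f(u)$ on the $i$th interval. On that interval $|u-x_{t_i}|\le3M/n$. By Proposition 5.2 and (2.6), there is $\kappa'>0$ such that, outside a negligible event,
$$\varrho:=\|b\|_{L^2}/\sigma_1\le n^{-\kappa'} .$$

Condition on all variables except $W'$. By the Cameron–Martin formula, the log-likelihood ratio of the conditional laws of $Y^*$ and $Y^\circ$ has distribution $\mathcal N(\pm\varrho^2/2,\varrho^2)$ under these laws. Under either law, its absolute value is at most $\varrho^2/2+l\varrho=o(1)$ with probability at least $1-2e^{-l^2/2}$. The criterion applies. ∎

### 6.2 Proof of Theorem 3.2

Adding and subtracting suitable multiples of an auxiliary Brownian motion splits the observation into two independent processes $Y'$ and $Y''$ of the form (1.2). We choose their precisions to be $n/(2l)$ and $\nu=n(1+1/(2l))$.

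Divide $\{1,\dots,n\}$ into consecutive groups of sizes $M_i\in[M,2M)$. Let $I_i\subset[0,1]$ be the corresponding intervals, of lengths $M_i/n$. Average $dY'$ over a subinterval of $[0,1]$ of length $n^{-1/(2s+1)}$ containing $I_i$. Take the sine and project it onto $[-1+\varepsilon,1-\varepsilon]$, and call the result $\theta_i$. Outside a negligible event,
$$\max_i\sup_{x\in I_i}|\theta_i-S(x)|\le\delta:=l^2n^{-s/(2s+1)} .$$
We condition on such a realization of $Y'$ and put $\gamma_i=1-\theta_i^2$. On $I_i$ define
$$dV=\theta_i\,dx+\sqrt{\gamma_i}\,(dY''-\arcsin\theta_i\,dx)=\bar S(x)\,dx+\sqrt{\gamma_i/\nu}\;dW .$$
Taylor's formula gives $\bar S=S+O(\delta^2)$.

We generate the observations recursively. For $k$ in group $i$, take the next unused subinterval of $I_i$ of length $\Delta_k=\gamma_iy_{k-1}^2/\nu$. Let $y_k$ be $y_{k-1}/\Delta_k$ times the increment of $V$ over it. If $y_{k-1}=0$, or if there is not enough room in $I_i$, put $y_k=\theta_iy_{k-1}+\zeta_k$ instead.

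By the strong Markov property, $y_k$ has conditional law $\mathcal N(\bar S_ky_{k-1},1)$. Here $\bar S_k$ is the mean of $\bar S$ over the subinterval, or $\theta_i$ in the exceptional case. In both cases it is a function of $y_0,\dots,y_{k-1}$.

Under the simulated law, and also under $\mathbf P_{S,p_0}$, we therefore have $y_k=a_ky_{k-1}+\xi_k$. The $\xi_k$ are i.i.d. standard Gaussian, and the $a_k$ are predictable with $|a_k-\theta_i|\le2\delta$. So $\max_k|y_k|\le Cl$ outside a negligible event. For predictable $g_k$ and any $z>0$, the exponential martingale inequality gives
$$\mathbf P\Big(\Big|\sum g_k\xi_k\Big|>lz,\ \ \sum g_k^2\le z^2\Big)\le2e^{-l^2/2}. \tag{6.1}$$

Sum the identity $y_k^2=a_k^2y_{k-1}^2+2a_ky_{k-1}\xi_k+\xi_k^2$ over group $i$. By (6.1) and the usual chi-square bound,
$$\gamma_i\sum y_{k-1}^2=M_i+O(l^2\sqrt M)\le M_i\,\nu/n$$
for all $i$, outside an event which is negligible under both laws. Outside this event the recursion never runs out of room. Hence $g_k=(\bar S_k-S(x_k))y_{k-1}$ satisfies
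$$\sum_kg_k^2=\widetilde O(n\delta^4+n^{1-2s})\le n^{-\kappa'}$$
for some $\kappa'>0$. Under the two laws, the log-likelihood ratio equals $\sum g_k\xi_k\pm\frac12\sum g_k^2$. By (6.1) the criterion applies. ∎

### 6.3 Proof of Theorem 3.6

By Theorem 3.1, it suffices to construct bounded estimators in the model (1.2) with $\nu=n_-$. They can then be made nonrandomized by taking conditional expectations given the observations, which does not increase the risks.

The statistic $\widehat f_h=(Y(z_0+h)-Y(z_0-h))/(2h)$ is Gaussian with variance $1/(2hn_-)$. Its bias is
$$\mathbf E\widehat f_h-f(z_0)=\frac{\Omega_h(S)}{2\sqrt{1-S^2(z_0)}}+O(h^2). \tag{6.2}$$

For the first assertion take $h=n^{-1/(2\beta+1)}$ and $\widehat S_n=\sin\widehat f_h$. The bias (6.2) is $o(h^\beta)$, and $h^\beta=(nh)^{-1/2}$. Moreover,
$$|\widehat S_n-S(z_0)|\le\sqrt{1-S^2(z_0)}\;|\widehat f_h-f(z_0)|+|\widehat f_h-f(z_0)|^2 .$$
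The bound follows, since $\mathcal N(0,1/2)$ has absolute mean $1/\sqrt\pi$.

For the second assertion we use Lepskii's method [19] in the interval form of [14]. Let $h$ run over the dyadic numbers in $[1/n,\min(z_0,1-z_0)]$, and put $\rho_h=(\ln n/(nh))^{1/2}$. Let $\widehat h$ be the largest bandwidth for which the intervals
$$[\widehat f_h-3\rho_h,\ \widehat f_h+3\rho_h],\qquad h\le\widehat h,$$
have a common point. Let $\widehat S_{a,n}$ be the sine of the midpoint of their intersection.

On $\mathcal H^{(\beta)}$ the bias (6.2) is at most $Ch^\beta$ in absolute value. Let $h^*$ be the largest grid point with $Ch^\beta\le\rho_h$. With probability $1-O(n^{-3})$, all stochastic errors are at most $2\rho_h$. In that case $\widehat h\ge h^*$, and
$$|\widehat S_{a,n}-S(z_0)|\le6\rho_{h^*}\le C(\ln n/n)^{\beta/(2\beta+1)} .$$
Otherwise the error is at most $2$. ∎

### 6.4 Proof of Theorem 3.7

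Let $V(x)=\frac18\big(\frac18-|x-\frac34|\big)_+$. Let $r_0,\dots,r_n$ be i.i.d. uniform on $[1/4,\,1/4+n^{-2}]$, independent of the noise. For $j\in\{0,1\}$ define a prior by
$$S_2=jV,\qquad S_1(0)=r_0,\qquad S_1(x_k)=r_k-jV(x_k)/r_{k-1},$$
with $S_1$ linear between design points. For large $n$ these pairs are admissible. The variables $w_k=y_k-r_ky_{k-1}$ satisfy
$$w_k=-\frac{jV(x_k)}{r_{k-1}}\,w_{k-1}+\xi_k . \tag{6.3}$$

Let $\Lambda$ be the event that $\ln|\xi_{k_0}|>4n^2$ for one index $k_0\le n/2$, while $\ln|\xi_k|\le n^2$ for all other $k\le n$. Then
$$\mathbf P(\Lambda)=[n/2]\,(2n)^{-1}(1-1/n)^{n-1}\longrightarrow1/(4e).$$
By (6.3), $w_k=\xi_k$ for $k\le5n/8$, and on $\Lambda$ we have $|w_k|\le2e^{n^2}$ for all $k\ne k_0$. It follows that $|y_k|\ge4^{-n}e^{4n^2}-4e^{n^2}$ for $k\ge k_0$. Thus $|w_k/y_{k-1}|\le e^{-n^2}$ for all $k>n/2$.

Condition on a noise sequence in $\Lambda$ and on $(r_k)_{k\le n/2}$. The observations up to time $n/2$ are then fixed and do not depend on $j$. The remaining ones are determined by the ratios
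$$y_k/y_{k-1}=r_k+w_k/y_{k-1}.$$
The last term depends only on $r_0,\dots,r_{k-1}$. Given the earlier ratios, each ratio is therefore within $n^2e^{-n^2}$ of the law of $r_k$ in total variation. For both values of $j$, the joint law of the ratios is within $n^3e^{-n^2}$ of the same product law.

So the total variation distance between the two mixture laws is at most $1-1/(4e)+o(1)$. Since $S_2(3/4)=j/64$, the Bayes risk of any estimator is at least $\big(1/(4e)-o(1)\big)/128$. ∎

## 7 Appendix

### 7.1 Permutation moments

Bounds of the following type go back to [20, 12].

**Lemma 7.1.** *Let $v\in\mathbb R^B$ have zero sum, where $B\ge4$. Let $F$ be a strictly lower triangular matrix whose absolute row and column sums are at most $a$. Then*
$$\operatorname{Av}\langle Fv^\pi,v^\pi\rangle^2\le\Big(\sum F_{ij}^2+Ca^2\Big)\frac{|v|^4}{B^2}\le\frac{Ca^2|v|^4}B .$$
*The last bound also holds if $F$ merely has zero diagonal. For every vector $g$,*
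$$\operatorname{Av}\langle g,v^\pi\rangle^2\le|g|^2|v|^2/(B-1).$$

**Proof.** Let $|v|=1$ and $\chi=\sum v_i^4\le1$. Write $w=v^\pi$ and $(B)_k=B(B-1)\cdots(B-k+1)$. The condition $\sum v_i=0$ gives
$$\operatorname{Av}w_1^2w_2^2=\frac{1-\chi}{(B)_2},\qquad \operatorname{Av}w_1^2w_2w_3=\frac{2\chi-1}{(B)_3},\qquad \operatorname{Av}w_1w_2w_3w_4=\frac{3-6\chi}{(B)_4}.$$
Expand the square of the quadratic form. The terms with two, three and four distinct indices have total absolute coefficients at most $\sum F_{ij}^2$, $4Ba^2$ and $B^2a^2$, respectively. Since $\sum F_{ij}^2\le Ba^2$, the first assertion follows.

A matrix $F$ with zero diagonal has the same quadratic form as the lower triangular part of $F+F^\top$. The last assertion follows from $\operatorname{Av}(ww^\top)=\Pi/(B-1)$. ∎

### 7.2 Properties of the process (1.1) on a segment

**Lemma 7.2.** *Consider a segment of length $B\ge4$, with $R$ and $\Gamma$ defined in (4.1). Then $\mathbf P(\Gamma^c)\le e^{-c[B/2]/8}$. On $\Gamma$ we have $|\mathbf y^-|\le CR$ and, for every $|\theta|\le1-\varepsilon$,*
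$$\big|\Pi\mathbf y^--A\Pi\boldsymbol\xi-y_0\mathbf g\big|\le CR\Big(B^{-1/2}+\max_{1\le k\le B}|S(x_k)-\theta|\Big).$$

**Proof.** Call the pair $(\xi_{2i-1},\xi_{2i})$ good if $|\xi_{2i}-\xi_{2i-1}|>c|\xi_{2i-1}|$. By (2.1), each pair is good with probability at least $c$. By Chernoff's bound, there are at least $cB/6$ good pairs outside an event of the stated probability.

A good pair is nonzero. One of its entries also differs from the sample mean $\bar\xi$ by more than $c|\bar\xi|/3$. Otherwise we would have
$$|\xi_{2i}-\xi_{2i-1}|\le2c|\bar\xi|/3\le c|\xi_{2i-1}|.$$
Thus $|\Pi\boldsymbol\xi|^2\ge c^3B\bar\xi^2/54$. Since $|\boldsymbol\xi|^2=|\Pi\boldsymbol\xi|^2+B\bar\xi^2$, the event $\Gamma$ occurs.

On $\Gamma$, the stability condition and Young's convolution inequality give
$$|\mathbf y^-|\le C(|\boldsymbol\xi|+|y_0|)\le CR.$$
With $\rho_k=(S(x_k)-\theta)y_{k-1}$, equation (1.1) becomes
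$$\mathbf y^-=A(\boldsymbol\xi+\rho)+y_0\mathbf g .$$
The vectors $A\mathbf 1$ and $A^\top\mathbf 1$ are at a bounded distance from $\mathbf 1/(1-\theta)$. Therefore
$$\|\Pi A-A\Pi\|=\|\Pi A(I-\Pi)-(I-\Pi)A\Pi\|\le CB^{-1/2}.$$
Also $|\Pi\mathbf g-\mathbf g|\le CB^{-1/2}$ and $\|A\|\le1/\varepsilon$. Applying $\Pi$ to the formula for $\mathbf y^-$ completes the proof. ∎

### 7.3 Averages on the Gaussian scale

**Lemma 7.3.** *Let $z_\pi(t)$ be twice differentiable functions. Put $F=\Phi^{-1}(\operatorname{Av}\Phi(z_\pi))$ and $q_\pi=\varphi(z_\pi)/\varphi(F)$. Then*
$$\operatorname{Av}q_\pi\le1,\qquad F'=\operatorname{Av}(q_\pi z_\pi'),\qquad |F''|\le\max_\pi|z_\pi''|+2\max_\pi|z_\pi|\,\max_\pi|z_\pi'|^2 .$$

**Proof.** The function $\varphi\circ\Phi^{-1}$ has derivative $-\Phi^{-1}$, so it is concave. Jensen's inequality gives the first assertion. Differentiating $\Phi(F)=\operatorname{Av}\Phi(z_\pi)$ gives the second, and differentiating again gives
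$$F''=\operatorname{Av}\big(q_\pi(z_\pi''-z_\pi(z_\pi')^2)\big)+F\,(F')^2 .$$
It remains to note that $|F|\le\max_\pi|z_\pi|$. ∎
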